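# A short convergence proof for the self-adaptive trust region method for $\mathcal B$-eigenvalues of symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the convergence theorem of Cao, Huang and Yang for their self-adaptive trust region method, where $\mathcal A$ and $\mathcal B$ are symmetric tensors and $\mathcal B$ is positive definite. If the subproblems are solved exactly, or up to a fixed fraction of the optimal increase, then the eigenvalue residuals tend to zero and every cluster point satisfies the second-order necessary conditions. Both conclusions follow from one observation: while the radius is small compared with a stationarity measure, a weighted sum of the two cannot decrease. For truncated conjugate gradient steps the same argument gives the first conclusion, and an example shows that the second can fail.

**Keywords** Symmetric tensors · $\mathcal B$-eigenvalues · Trust region method · Global convergence · Second-order necessary conditions

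**Mathematics Subject Classification (2010)** 15A18 · 15A69 · 90C55

## 1 Introduction

The spectral theory of symmetric tensors goes back to Qi [10] and Lim [8]. For a real symmetric tensor $\mathcal A=(a_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, write

$$\mathcal Ax^m=\sum_{i_1,\dots,i_m=1}^n a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m},\qquad x\in\mathbb R^n .$$

Leaving one or two indices uncontracted gives the vector $\mathcal Ax^{m-1}$ and the matrix $\mathcal Ax^{m-2}$. Throughout, $\mathcal B$ is a real symmetric tensor of even order $l\ge2$ and dimension $n$, with $\mathcal Bx^l>0$ for $x\neq0$. A real $\mathcal B$-eigenpair, in the sense of Cui et al. [5], is a real solution $(\lambda,x)$ of

$$\mathcal Ax^{m-1}=\lambda\mathcal Bx^{l-1},\qquad \mathcal Bx^l=1. \tag{1}$$

Hao et al. [7] computed Z-eigenpairs, the case $\mathcal B=I$, by a feasible trust region method. Cao et al. [1] extended the method to (1) and equipped it with the radius rule of Lu et al. [9]. Their main result [1, Theorem 3.2] says that the residual of (1) tends to zero and that every cluster point satisfies the second-order necessary conditions. After the local estimates, their proof has four stages:

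1. a lower bound on the radii;
2. a $\liminf$ theorem for the residuals;
3. a passage from $\liminf$ to $\lim$, by following the iterates out of a ball;
4. a separate argument for the curvature.

The closest general theory is that of Conn et al. [3, Sections 6.4 and 6.6] for unconstrained problems, which also proceeds in stages. The idea that a growing radius excludes cluster points with curvature of the wrong sign is found there. Rieussec and Bastin [11, 12] recently treated broad classes of radius rules, again through lower bounds on the radii and $\liminf$ theorems. Curtis et al. [6] obtained limits directly, but for a different algorithm, whose radius is defined as a multiple of a stationarity measure.

We replace all four stages by one direct argument, without changing the algorithm. Let $\Delta_k$ be the radius and $\chi_k$ the largest increase of the quadratic model for radius one. For a suitable constant $K$, the sum $\chi_k+K\Delta_k$ cannot decrease as long as $K\Delta_k\le\chi_k$. This bounds $\chi_k^3$, at every iteration, by a multiple of the increase of the objective that is still to come.

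Several ingredients are borrowed. The measure $\chi$ is of the kind used by Cartis et al. [2], and a single measure for both orders of stationarity appears in [4, 12]. Bounding the gradient by the remaining change of the objective goes back to Shultz et al. [13] and is also done in [1]. The acceptance of steps with small radius is standard [3]. Our contribution is the monotone sum, which we have not met in earlier work, and the short proof it yields.

Section 2 recalls the algorithm, and Section 3 proves the theorem using only Taylor expansion and compactness. Section 4 treats truncated conjugate gradient steps, and Section 5 concludes.

## 2 The self-adaptive trust region algorithm

Consider the problem

$$\max_{x\in S} f(x)=\frac1m\mathcal Ax^m,\qquad S=\{x\in\mathbb R^n:\mathcal Bx^l=1\}. \tag{2}$$

The set $S$ is compact, and $p(y)=y/(\mathcal By^l)^{1/l}$ maps $\mathbb R^n\setminus\{0\}$ onto it. With the multiplier $\lambda(x)=\mathcal Ax^m$, the gradient and Hessian of the Lagrangian are

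$$g(x)=\nabla f(x)-\lambda(x)\mathcal Bx^{l-1},\qquad G(x)=\nabla^2f(x)-(l-1)\lambda(x)\mathcal Bx^{l-2}. \tag{3}$$

Since $\nabla f(x)=\mathcal Ax^{m-1}$, the vector $g(x)$ is the residual of (1). Define the tangent space and the model increase by

$$N_x=\{d: d^{\mathrm T}\mathcal Bx^{l-1}=0\},\qquad Q_x(d)=g(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}G(x)d .$$

For $x\in S$ we have $x^{\mathrm T}\mathcal Bx^{l-1}=1$, and therefore

$$\mathbb R^n=\mathbb Rx\oplus N_x,\qquad g(x)^{\mathrm T}x=0. \tag{4}$$

In particular, $x+d\ne0$ for all $d\in N_x$.

A subscript $k$ on $f,g,G,Q$ denotes evaluation at the iterate $x_k$, and norms are Euclidean. The trial step $d_k$ comes from the subproblem

$$\max\{Q_k(d): d\in N_{x_k},\ \|d\|\le\Delta_k\}, \tag{5}$$

which [1] also writes in an orthonormal basis of $N_{x_k}$. The step is judged by the ratio

$$r_k=\frac{f(p(x_k+d_k))-f_k}{Q_k(d_k)}. \tag{6}$$

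Given $0<\eta_2<\eta_1<1$, the radius is multiplied by a factor $L(r_k)>0$. We allow any positive function $L$ such that, for some constant $\gamma<1$,

$$L(r)\le\gamma\quad\text{if } r<\eta_2,\qquad L(r)=2\quad\text{if } \eta_1\le r<2-\eta_1. \tag{7}$$

The rule of [1] is

$$L(r)=\begin{cases}1+e^{-(r+\eta_1-2)/(\eta_1-2)^2},& r\ge2-\eta_1,\\[2pt] 2,&\eta_1\le r<2-\eta_1,\\[2pt] \dfrac{1-\frac12e^{\eta_1}}{1-e^{\eta_1}}-\dfrac{e^{\eta_1}}2\,\dfrac{e^{r-\eta_1}}{1-e^{\eta_1}},&0<r<\eta_1,\\[6pt] 1/8,& r\le0.\end{cases}$$

Its third branch increases from $1/2$ to $1$, so (7) holds with $\gamma=L(\eta_2)$. In [1] the last denominator of this branch appears inside the exponent. That would make the radius negative, so we read it as a misprint. The proofs use only (7).

**Algorithm 2.1** (SATR [1])

- **Step 1.** Choose $x_0\in S$, $\Delta_0>0$ and $\varepsilon\ge0$. Put $k=0$.
- **Step 2.** Solve (5) for $d_k$. Stop if $\|d_k\|\le\varepsilon$, or if $Q_k(d_k)=0$, in which case (6) is undefined.
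- **Step 3.** If $r_k\ge\eta_2$, the iteration is *accepted* and $x_{k+1}=p(x_k+d_k)$. Otherwise it is *rejected* and $x_{k+1}=x_k$.
- **Step 4.** Put $\Delta_{k+1}=L(r_k)\Delta_k$, increase $k$ by one and return to Step 2.

Step 2 need not be exact. In Section 3 we require only that $d_k$ be feasible for (5) and that, for a fixed $\sigma\in(0,1]$,

$$Q_k(d_k)\ge\sigma\max\{Q_k(d): d\in N_{x_k},\ \|d\|\le\Delta_k\}. \tag{8}$$

Exact solution is the case $\sigma=1$.

## 3 Convergence of Algorithm 2.1

We begin with the model error. The corresponding estimate in [1] uses the Hessian of $f\circ p$, which homogeneity allows us to avoid.

**Lemma 3.1** *Uniformly for $x\in S$ and $d\in N_x$ with $\|d\|\le1$,*

$$p(x+d)=x+O(\|d\|),\qquad f(p(x+d))=f(x)+Q_x(d)+O(\|d\|^3). \tag{9}$$

*Proof* These pairs $(x,d)$ form a compact set on which $\rho=\mathcal B(x+d)^l$ is positive. Thus $\rho$ stays in a compact subinterval of $(0,\infty)$. Put $\beta=d^{\mathrm T}(\mathcal Bx^{l-2})d$. Since $d\in N_x$, we have $\rho=1+\frac{l(l-1)}2\beta+O(\|d\|^3)$. Hence $p(x+d)=\rho^{-1/l}(x+d)=x+O(\|d\|)$, and $f(p(x+d))=\rho^{-m/l}f(x+d)$ equals

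$$\Big(1-\tfrac{m(l-1)}2\beta\Big)\Big(f(x)+\nabla f(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}\nabla^2f(x)d\Big)+O(\|d\|^3).$$

Multiply out, using $mf(x)=\lambda(x)$ and $\nabla f(x)^{\mathrm T}d=g(x)^{\mathrm T}d$. □

We measure stationarity by

$$\chi(x)=\max\{Q_x(d): d\in N_x,\ \|d\|\le1\},\qquad \chi_k=\chi(x_k). \tag{10}$$

**Lemma 3.2** *The function $\chi$ is nonnegative and Lipschitz on $S$. Under (8),*

$$Q_k(d_k)\ge\sigma\chi_kt^2\qquad\text{whenever } 0\le t\le\min\{1,\Delta_k,\chi_k\}. \tag{11}$$

*Proof* Taking $d=0$ gives $\chi\ge0$. The orthogonal projector onto $N_x$ is $P(x)=I-bb^{\mathrm T}/\|b\|^2$ with $b=\mathcal Bx^{l-1}$, and $\chi(x)=\max_{\|v\|\le1}Q_x(P(x)v)$. The function being maximized is smooth in $(x,v)$ for $x\ne0$, so it is Lipschitz on the compact set $S\times\{\|v\|\le1\}$. Maximizing over $v$ preserves the Lipschitz constant.

Let $u$ attain the maximum in (10) at $x_k$. Then $g_k^{\mathrm T}u\ge0$, because $Q_k(u)\ge Q_k(-u)$. The vector $tu$ is feasible for (5), and $t\ge t^2$ gives $Q_k(tu)\ge t^2Q_k(u)=t^2\chi_k$. Now apply (8). □

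By the two lemmas there is a constant $C\ge1$ such that $\chi\le C$ on $S$ and, whenever $\Delta_k\le1$,

$$|f(p(x_k+d_k))-f_k-Q_k(d_k)|\le C\Delta_k^3,\qquad |\chi_{k+1}-\chi_k|\le C\Delta_k. \tag{12}$$

Fix $K>C/(\sigma(1-\eta_1))$, so that $K>C$, and put $t_k=\min\{\Delta_k,\chi_k/K\}$. Then $t_k$ is admissible in (11) and $\chi_k\ge Kt_k$, so

$$Q_k(d_k)\ge\sigma Kt_k^3. \tag{13}$$

Call iteration $k$ *short* if $K\Delta_k\le\chi_k$.

**Lemma 3.3** *Under (8), a short iteration $k$ is accepted, has $\Delta_{k+1}=2\Delta_k$, and satisfies*

$$\chi_k+K\Delta_k\le\chi_{k+1}+K\Delta_{k+1}. \tag{14}$$

*Proof* Here $\Delta_k=t_k\le1$, so (12) and (13) give $|r_k-1|\le C/(\sigma K)<1-\eta_1$. The iteration is therefore accepted, and the radius doubles by (7). Thus $K\Delta$ increases by $K\Delta_k$, while $\chi$ decreases by at most $C\Delta_k\le K\Delta_k$. □

The values $f_k$ are nondecreasing and bounded. If the algorithm does not stop, they have a finite limit $f^*$.

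**Theorem 3.1** *Let Algorithm 2.1 generate an infinite sequence with steps satisfying (8). Then, for every $k$,*

$$\chi_k^3\le\frac{64K^2}{\eta_2\sigma}\,(f^*-f_k). \tag{15}$$

*Proof* We may assume $\chi_k>0$. It suffices to find an accepted iteration $j\ge k$ with $\chi_k\le4Kt_j$, because then (13) gives

$$f^*-f_k\ge f_{j+1}-f_j\ge\eta_2\sigma Kt_j^3\ge\frac{\eta_2\sigma}{64K^2}\chi_k^3 .$$

Consecutive rejections keep $\chi$ fixed and shrink the radius geometrically, while short iterations are accepted. So there is a first accepted iteration $i\ge k$, and $\chi_i=\chi_k$. If $i$ is not short, then $\chi_i=Kt_i$ and we take $j=i$.

Otherwise, let $i,\dots,j$ be the longest run of short iterations starting at $i$. It is finite, since the radius doubles along it and $\chi$ is bounded. Iteration $j$ is accepted and $j+1$ is not short, so (14) yields

$$\chi_k\le\chi_i+K\Delta_i\le\chi_{j+1}+K\Delta_{j+1}<2K\Delta_{j+1}=4K\Delta_j=4Kt_j .\qquad\square$$

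The main theorem of [1] follows.

**Theorem 3.2** *Let Algorithm 2.1 generate an infinite sequence $\{x_k\}$, with steps that solve (5) exactly or, more generally, satisfy (8). Then $\lim_{k\to\infty}\|g_k\|=0$, and every cluster point $x^*$ satisfies*

$$g(x^*)=0,\qquad d^{\mathrm T}G(x^*)d\le0\quad\text{for all } d\in N_{x^*}. \tag{16}$$

*Proof* By (15), $\chi_k\to0$, so $\chi(x^*)=0$. Thus $d=0$ is a local maximizer of the quadratic $Q_{x^*}$ on the subspace $N_{x^*}$. It follows that $g(x^*)^{\mathrm T}d=0$ and $d^{\mathrm T}G(x^*)d\le0$ on $N_{x^*}$, and (4) gives $g(x^*)=0$. Finally, $S$ is compact and the continuous function $g$ vanishes at every cluster point, so $g_k\to0$. □

If $\varepsilon=0$ and the algorithm stops at $x_k$, then $Q_k(d_k)=0$. By (13), $\chi_k=0$, so (16) holds at $x_k$.

## 4 Truncated conjugate gradient steps and an example

In [1] the subproblem is handled by the CG-Steihaug method [14], which need not satisfy (8). Write $P_k=P(x_k)$, and let $M\ge1$ bound $\|G\|$ on $S$. When $P_kg_k\neq0$, the first CG iterate maximizes $Q_k$ along the direction $P_kg_k$ within the trust region. Later iterates do not decrease $Q_k$ [14].

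A step of length $t=\min\{\Delta_k,\|P_kg_k\|/M\}$ in that direction gains at least $t\|P_kg_k\|-Mt^2/2\ge t\|P_kg_k\|/2$. Hence CG-Steihaug steps satisfy the usual Cauchy condition

$$Q_k(d_k)\ge\sigma\|P_kg_k\|\min\{\Delta_k,\|P_kg_k\|/M\} \tag{17}$$

with $\sigma=1/2$.

**Theorem 4.1** *Let Algorithm 2.1 generate an infinite sequence, with steps that are feasible for (5) and satisfy (17) for a fixed $\sigma\in(0,1]$. Then $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof* Lemma 3.3 and Theorem 3.1 use (8) and (10) only through the conclusions of Lemma 3.2. These conclusions hold for $\chi(x)=\|P(x)g(x)\|/M$: this function is nonnegative and Lipschitz on $S$, and (17) implies (11). So (15) holds for this $\chi$, and $P(x^*)g(x^*)=0$ at every cluster point. By (4), $g(x^*)=0$, and compactness gives $g_k\to0$. □

The second-order conclusion is false for plain CG-Steihaug steps. That part of [1, Theorem 3.2] therefore needs the subproblem to be solved, as the statement of the algorithm in [1] prescribes, or an accuracy condition such as (8).

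**Example 1** Take $m=l=2$, $\mathcal A=\operatorname{diag}(0,1,2)$ and $\mathcal B=I$, with $\Delta_0=2$, $\eta_1=3/4$, $\eta_2=1/10$ and $\varepsilon=0$. For $0<|s|\le1/3$, put

$$x(s)=\frac{(s,1,0)^{\mathrm T}}{\sqrt{1+s^2}},\qquad u=\frac{(1,-s,0)^{\mathrm T}}{\sqrt{1+s^2}}.$$

At $x(s)$ we have $g=-\frac{s}{1+s^2}u$ and $PGu=-\frac{1-s^2}{1+s^2}u$. If the radius is at least $2$, CG ends after one step with $d=-\frac{s}{1-s^2}u$, and

$$p(x(s)+d)=x(-s^3),\qquad r=\frac{(1-s^2)(1-s^4)}{1+s^6}\in\Big(\frac34,1\Big).$$

Starting from $x_0=x(1/3)$, every iteration is accepted and doubles the radius. The sequence is infinite and converges to $e_2=(0,1,0)^{\mathrm T}$. However, $e_3=(0,0,1)^{\mathrm T}$ lies in $N_{e_2}$, and $e_3^{\mathrm T}G(e_2)e_3=1>0$.

## 5 Conclusions

For steps satisfying (8), both parts of the convergence theorem of [1] follow from the monotonicity (14). The proof needs no lower bound on the radii, no $\liminf$ theorem, no tracking of iterates through a ball and no separate curvature argument. It also gives the estimate (15), whose constant can be chosen independently of $x_0$ and $\Delta_0$. Under the Cauchy condition alone, the same proof shows that the residuals tend to zero, but the limit can be a saddle point.
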